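# How Much Ground Truth Does Data Fusion Need? Tight Bounds for Arbitrarily Dependent Sources

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We determine how much ground truth is needed to fuse sources that may copy, collude, or be wrong most of the time. Our only structural assumption is that coverage is random, with at most $m$ reports per object on average. Given $g$ labeled and $n$ unlabeled binary objects, the minimax excess error over the best weighted vote built from $K$ source features is, up to logarithmic factors,

$$\min\Big\{1,\ \sqrt{K/g},\ (m/g)^{1/4}+(K/n)^{1/4}\Big\}.$$

With enough unlabeled objects, $\tilde O(m/\varepsilon^4)$ labels therefore give excess error $\varepsilon$, however many sources and features there are. The same labels estimate the errors of all models in the class at once. We extend the label bound to arbitrary classes of fusion rules. We also give polynomial-time methods for the log-loss and for source accuracies whose label cost does not depend on the number of sources or features.

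## 1. INTRODUCTION

A data fusion system decides which of several conflicting claims to believe. The SLiMFast framework of Joglekar et al. [1] does this by a weighted vote, in which the weight of a source is a linear function of its $K$ features. The central question of that paper is how much ground truth a formal guarantee requires, and it gives two answers.

The first answer allows any dependence among sources. It bounds the excess loss by roughly $\sqrt{K/g}$, so every feature must be paid for with labels. The second uses no labels, but needs every source to be better than random, and its proof treats the errors of different sources as independent. The semi-supervised case is left open.

**Example 1.** *The Demonstrations dataset of [1] has 522 news sites and 341 feature values, but only about 16 reports per event. The sites copy each other, so the second guarantee does not apply. With a weight for each site and each feature value, the first guarantee needs hundreds of labels before it says anything. Is the true cost governed by the hundreds of parameters or by the 16 reports?*

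**The Need for Arbitrary Dependence.** Sources may agree because they are right or because they share a mistake. Unlabeled data cannot distinguish these cases. It is therefore unclear whether unlabeled data have any worst-case value once independence is dropped.

**The Need for a Sharp Tradeoff.** SLiMFast chooses between supervised and unsupervised learning with a heuristic count of information units. A justified choice requires matching upper and lower bounds for both kinds of data.

*Our Approach.* We keep the random coverage assumed in [1] and assume nothing about what the sources say. Three observations drive the analysis.

(1) Two rules can disagree on many objects and still be forced to have nearly the same error. It suffices that their predictions agree after averaging over which sources happen to report.

(2) These averaged predictions are determined, up to $\varepsilon$, by the behavior of a rule on about $m/\varepsilon^2$ random sources. So few rules differ substantially after averaging, whatever the total number of sources.

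(3) Each object is seen under only one coverage pattern, so the averages cannot be read from the data. For weighted votes, we give a substitute statistic that can be estimated from a nearly optimal number of unlabeled objects.

*Summary of Contributions.* Section 2 sets up the model and Section 3 gives the algorithm. Section 4 states the upper bound, the matching lower bound and two extensions, and derives the resulting optimizer. Section 5 discusses earlier work. The proofs are in the Appendix.

## 2. PRELIMINARIES

Let $S$ be a finite set of sources and $D$ a set of $q\ge2$ values. An *object* consists of a true value $Y\in D$ and a vector $X\in(D\cup\{\bot\})^S$. Here $X_s$ is what source $s$ would say, and $\bot$ means that it would stay silent. Objects are drawn i.i.d. from an **arbitrary** unknown distribution.

Source $s$ is consulted with a known probability $p_s\in(0,1]$. The indicators $\xi_s$ of these events are independent of each other and of the object. We observe the *view* $V$, where $V_s=X_s$ if $\xi_s=1$ and $V_s=\bot$ otherwise. The *mass* of $E\subseteq S$ is $p(E)=\sum_{s\in E}p_s$. We put $m=p(S)$ and assume $m\ge1$.

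The uniform selectivities of [1] are the case $p_s=m/|S|$ with no silent sources. In our model, silence may depend on the object, on the truth and on the other sources.

A *rule* $h$ maps views to values, and $\operatorname{err}(h)=\Pr[h(V)\ne Y]$. Weights $\sigma\in\mathbb R^S$ define scores

$$T_d(V)=\sum_s\sigma_s\mathbf 1\{V_s=d\}.$$

The *weighted vote* returns the $d\in D$ of largest score, with ties broken in a fixed order. Its error is written $\operatorname{err}(\sigma)$. Following [1], we take $\sigma=Fw$ for a known feature matrix $F\in\mathbb R^{S\times K}$. Source indicators count as features, so $F=I$ gives all weighted votes. We impose no margin or norm condition.

The learner receives $n$ unlabeled views and an independent ground truth set $G$ of $g$ pairs $(V,Y)$. It never sees $X$. The *excess error* of its output $h$ is $\operatorname{err}(h)-\min_w\operatorname{err}(Fw)$. The letters $c,C$ denote positive absolute constants.

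## 3. THE FRAMEWORK

The algorithm uses unlabeled data to replace each model by a surrogate from a small class. Ground truth is spent only on that class.

### 3.1 Tiers and Surrogates

Fix a resolution $\tau\in(0,1/4]$. A source is *light* if $p_s\le\tau$ and *heavy* otherwise. Denote these sets by $L$ and $H$, and let $r=\lceil p(L)/\tau\rceil$. Then $r+|H|\le m/\tau+1$.

Given $\sigma$, sort $L$ by decreasing weight, breaking ties in a fixed order. Let $B_1\cup\dots\cup B_j$ be the longest prefix of mass at most $j\tau$. This defines a partition $B=(B_1,\dots,B_r)$ of $L$, the *tiering* of $\sigma$. Each tier is nonempty and has mass at most $2\tau$. Write $B_I=\bigcup_{j\in I}B_j$, and let $\mathcal B$ be the set of tierings of the vectors $Fw$.

The *surrogate* of $\sigma$ on another tiering $B'$ is the vector $\sigma'$ given by

$$\sigma'_s=\sigma_s\quad(s\in H),\qquad \sigma'_s=t_j:=\min_{u\in B_j}\sigma_u\quad(s\in B'_j).$$

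If $L$ is empty, every vector is its own surrogate and unlabeled data are not needed.

### 3.2 Comparing Tierings without Labels

A *window* is a pair $(I,J)$ of intervals in $\{1,\dots,r\}$ of the form

$$I=\{(a-1)2^i+1,\dots,a2^i\},\qquad J=\{1,\dots,a2^i\},$$

with integers $a\ge1$ and $i\ge0$, or the mirror image of such a pair under $j\mapsto r+1-j$. There are at most $4r$ windows.

Process each unlabeled view as follows. Draw $d\in D$ uniformly. Each light source with $V_s=d$ independently emits $k\ge1$ tokens with probability $e^{-p_s}p_s^{k-1}/k!$, and none with the remaining probability. Send each token to one of three piles at random. Let $N^i(E)$ count the tokens in pile $i\in\{0,1,2\}$ that came from sources in $E$. For $i=1,2$, define a vector indexed by windows:

$$W^i=\left(\frac{N^i(B_I)-N^i(B'_I)}{\sqrt{1+N^0(B_J)+N^0(B'_J)}}\right)_{(I,J)}.$$

The test statistic is

$$\Psi_{B,B'}=\langle\operatorname{clip}W^1,\operatorname{clip}W^2\rangle,$$

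where clip is the projection onto the Euclidean ball of radius $b$. The statistic is symmetric in $B,B'$ and vanishes when $B=B'$. The radius $b$ and the threshold $\beta$ below are polylogarithmic and are fixed in Appendix B.1.

**Algorithm 1: Evaluating All Models**

1. Call $B,B'\in\mathcal B$ *close* if the average of $\Psi_{B,B'}$ over the unlabeled views is at most $\beta\tau$.
2. Choose a maximal set $\mathcal N\subseteq\mathcal B$ in which no two distinct members are close.
3. For each $w$, choose $B'\in\mathcal N$ close to the tiering of $Fw$. Let $\widehat{\operatorname{err}}(w)$ be the error rate on $G$ of the surrogate of $Fw$ on $B'$.
4. Return $\widehat{\operatorname{err}}$ and a minimizer $\hat w$.

## 4. GUARANTEES UNDER ARBITRARY DEPENDENCE

### 4.1 Overview

Theorems 1 and 2 together give the minimax rate. Theorem 3 shows that the saving in labels is not special to weighted votes. Algorithm 1 enumerates $\mathcal B$, which may be exponentially large in $K$, so Theorem 4 gives polynomial-time alternatives.

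### 4.2 Theoretical Foundations

#### 4.2.1 The Minimax Rate

**Theorem 1.** *Let $\varepsilon,\delta\in(0,1/2)$. For a suitable $\tau$, sample sizes*

$$g=\tilde O\Big(\frac{q^2m}{\varepsilon^4}+\frac{\log(1/\delta)}{\varepsilon^2}\Big),\qquad n=\tilde O\Big(\frac{q^4\,(K\log|S|+\log(1/\delta))}{\varepsilon^4}\Big)$$

*suffice for Algorithm 1 to achieve, with probability at least $1-\delta$,*

$$\sup_{w\in\mathbb R^K}\big|\widehat{\operatorname{err}}(w)-\operatorname{err}(Fw)\big|\le\varepsilon .$$

*In particular, $F\hat w$ has excess error at most $2\varepsilon$. The notation $\tilde O$ hides a fixed power of $\log(qm/\varepsilon)$ and no dependence on $|S|$ or $K$.*

Because the bound is uniform in $w$, it also certifies a model found by any other method, such as EM. Now define

$$\mathcal E(g,n)=\min\Big\{1,\ \sqrt{K/g},\ (m/g)^{1/4}+(K/n)^{1/4}\Big\}.$$

**Theorem 2.** *Let $q=2$, $1\le m\le|S|$, $1\le K\le|S|$ and $p_s=m/|S|$. There is a feature matrix $F$ with the following property. For all $g\ge1$ and $n\ge0$, every learner has expected excess error at least $c\,\mathcal E(g,n)$ on some distribution with no silent sources. The learner may be randomized and may output any rule.*

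For $q=2$ the model class has VC dimension at most $K$, so empirical risk minimization (ERM) has expected excess error $O(\sqrt{K/g})$. Combining this with Theorem 1, applied with $\delta=\varepsilon$, gives the main result.

**Corollary.** *For binary values and $K\le|S|$, the minimax excess error, in the worst case over features and coverage probabilities of total mass $m$, equals $\mathcal E(g,n)$ up to factors polylogarithmic in $|S|$, $g$ and $n$.*

#### 4.2.2 General Fusion Rules

For a class $\mathcal H$ of rules, let $\dim_{\mathcal H}(k)$ be the largest Natarajan dimension of $\mathcal H$ on the views supported in a fixed set of at most $k$ sources. For binary values this is a VC dimension.

**Theorem 3.** *Suppose that the distribution of $V$ is known, and let $\Delta=\max\{1,\dim_{\mathcal H}(400m/\varepsilon^2)\}$. Then*

$$g=O\Big(\frac{\Delta\log(\Delta q/\varepsilon)+\log(1/\delta)}{\varepsilon^2}\Big)$$

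*labels suffice to estimate the errors of all $h\in\mathcal H$ within $\varepsilon$, with probability at least $1-\delta$.*

Scores that are linear in $k$ parameters have Natarajan dimension at most $k$ [2]. Weighted votes thus need $\tilde O(m/\varepsilon^4)$ labels, now with only logarithmic dependence on $q$. The copying model in Appendix D of [1] has one parameter for each pair of sources, and it needs only $\tilde O(m^2/\varepsilon^6)$ labels.

#### 4.2.3 Polynomial-Time Guarantees

The guarantees of [1] concern source accuracies and the log-loss. Define

$$A_s=\Pr[X_s=Y],\qquad \mathcal L(\sigma)=\mathbb E\Big[\log\sum_de^{T_d(V)}-T_Y(V)\Big].$$

**Theorem 4.** *The following can be done in polynomial time.*

*(a) Given $n\ge|S|^2g$ unlabeled objects, compute estimates $\hat A_s$ with*

$$\mathbb E\sum_s\frac{p_s}{m}(\hat A_s-A_s)^2\le C\Big(\frac1{\sqrt{mg}}+\frac1g\Big).$$

*(b) Let $\omega\ge1$ and $\mathcal C=\{Fw:\|Fw\|_\infty\le\omega\}$. Given $g\ge Cq\omega^6m^4/\varepsilon^4$ labeled and $n\ge C|S|^2q^2\omega^8m^2/\varepsilon^4$ unlabeled objects, compute $\hat\sigma\in\mathcal C$ with $\mathbb E\mathcal L(\hat\sigma)\le\min_{\mathcal C}\mathcal L+\varepsilon$.*

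Part (a) is informative even when almost no source appears in the ground truth. We do not claim that the exponents in part (b) are optimal.

### 4.3 The Optimizer

Take $q=2$ and ignore logarithmic factors. By the Corollary, excess error $\varepsilon$ is attainable exactly when one of the two rows below holds.

| Method | Labeled objects | Unlabeled objects |
|---|---|---|
| ERM | $K/\varepsilon^2$ | none |
| Algorithm 1 | $m/\varepsilon^4$ | $K/\varepsilon^4$ |

The minimax choice is therefore Algorithm 1 when $g<K^2/m$ and $n>g^2/K$, and ERM otherwise. In paying for features, one label is worth $1/\varepsilon^2$ unlabeled objects. This exchange stops at $m/\varepsilon^4$ labels, and no amount of unlabeled data lowers that floor.

*Discussion.* Some assumption on coverage is necessary. Suppose that every object has exactly one report, a fair bit from one of $K$ sources chosen uniformly. Then the unlabeled distribution is known, and the learner must still learn $K$ separate coins, which takes $\Omega(K/\varepsilon^2)$ labels. The benchmark class must also be restricted. When $|S|=m$ and every source reports, competing with all rules takes $\Omega(2^m)$ labels.

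## 5. RELATED WORK

**Data fusion and crowdsourcing.** Sharp guarantees without labels are known in the Dawid–Skene model, where sources are conditionally independent [3, 4]. Methods for dependent sources typically posit a copying model or a sparse graphical model [5, 6]. Chen et al. [7] compare labeled and unlabeled data under an Ising model. Their supervised bound grows with the number of sources, and unmodeled dependence leaves a bias in their unsupervised bound. To our knowledge, no earlier label bound for weighted votes is independent of the number of sources and features while allowing arbitrary dependence.

**Semi-supervised learning.** Building a cover from the unlabeled distribution and selecting from it with labels goes back to Benedek and Itai [8]. See [9, 10] for worst-case gains from unlabeled data. The usual cover measures disagreement on observed inputs, and in our setting it can have size exponential in $K$. We cover averaged predictions instead.

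**Erased and masked inputs.** Kou, Wang and Meka [11] show that unlabeled data help in learning halfspaces from randomly erased examples. They assume a margin, fully observed unlabeled inputs and fully observed test inputs, none of which we have. Ayme et al. [12] relate zero imputation to ridge regression for the squared loss. Zhai et al. [13] bound label cost through the spectrum of an augmentation operator. The truncation in Theorem 4 follows the same idea. However, the masking operator can have trace exponential in $m$, while the agreement operator we use has trace at most $m$.

**Techniques.** Our packing arguments combine Maurey's sampling method with Dudley's counting argument. The windows are the Rademacher–Menshov decomposition. Lemma 1 uses a theorem of Zaitsev [14] and anti-concentration of Kolmogorov–Rogozin type. Normalized differences of Poisson counts are familiar from closeness testing [15]. The lower bound uses an information inequality from [16, 17].

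## 6. CONCLUSION

Under random coverage and with enough unlabeled objects, the ground truth needed for data fusion depends on the number of reports per object. The number of sources, the number of features and the dependence among sources do not increase it. We determined the worst-case tradeoff between labeled and unlabeled objects up to logarithmic factors. Our constants are not tuned and we report no experiments. The best label bound attainable in polynomial time remains open.

# APPENDIX

## A. BACKGROUND

Write $\operatorname{Kol}(U,U')=\sup_x|\Pr[U<x]-\Pr[U'<x]|$. This distance is unchanged by negating both variables and is subadditive over independent summands. We use the following known facts.

**(A1)** Any $N$ linear forms on $\mathbb R^k$ have at most $(2N+1)^k$ sign patterns in $\{-,0,+\}^N$. Over a class of events of VC dimension $\Delta$, the frequencies in $g$ samples are uniformly within $C\sqrt{(\Delta+\log(1/\delta))/g}$ of the probabilities, except with probability $\delta$. A class of Natarajan dimension $\Delta$ has at most $(Nq^2)^\Delta$ restrictions to $N$ points [2].

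**(A2)** (Zaitsev [14].) Let $a_s$ be real numbers and let all $p_s\le\tau$. If the $N_s$ are independent Poisson variables with means $p_s$, then $\operatorname{Kol}(\sum a_s\xi_s,\sum a_sN_s)\le C\tau$.

**(A3)** If $N$ is Poisson with mean $\lambda$, then $\max_k\Pr[N=k]\le C/\sqrt\lambda$ and $\Pr[(\sqrt N-\sqrt\lambda)^2>x]\le2e^{-x}$. The second bound follows from Chernoff's inequality and $a\log(a/\lambda)-a+\lambda\ge(\sqrt a-\sqrt\lambda)^2$.

**(A4)** Let $\theta$ be a standard Gaussian vector. For each rule $h$, let $a_\theta(h)$ be odd and $\kappa$-Lipschitz in $\theta$. Suppose that, for every $\theta$, the law of the data has KL divergence at most $I$ from one fixed law. Then every learner satisfies $\mathbb E\,a_\theta(\hat h)\le\kappa\sqrt{2I}$. Indeed, Gaussian concentration makes each $a_\theta(h)$ centered and $\kappa$-subgaussian, the mutual information between $\theta$ and $\hat h$ is at most $I$, and [17, Lemma 1] applies.

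## B. PROOFS

### B.1 Proof of Theorem 1

Put $\Lambda=\log(eqm/\tau)$, and write $x\lesssim y$ if $x\le C\Lambda^Cy$. We assume $L\neq\emptyset$, since otherwise only the labeled step at the end is needed. Let $\ell=1+\lfloor\log_2r\rfloor$.

Windows have two properties. First, each prefix or suffix $Q$ of $\{1,\dots,r\}$ is a disjoint union of at most $\ell$ intervals $I$ whose partners $J$ lie in $Q$. Second, for every measure $\nu$ on $L$ and every tiering $B$,

$$\sum_{(I,J)}\frac{\nu(B_I)}{1+\nu(B_J)}\le2\ell\log(1+\nu(L)).\tag{1}$$

To see this, bound each term by $\log\frac{1+\nu(B_J)}{1+\nu(B_{J\setminus I})}$. For each interval length and each orientation, these logarithms telescope.

An object and a value $d$ define the measure $\mu(E)=p(\{s\in E:X_s=d\})$ on $L$. Put

$$\rho(B,B')^2=\sum_{(I,J)}\frac{(\mu(B_I)-\mu(B'_I))^2}{1+\mu(B_J)+\mu(B'_J)}.$$

Expectations involving $\rho$ are over a random object and a uniform $d$. We show that $\rho$ controls the error of a surrogate (Lemmas 1 and 2), that it has small packings (Lemma 3), and that $\Psi$ measures it (Lemma 4).

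**Lemma 1.** *Let $a,a'$ be nonnegative weights on a set of light sources. Put $u(t)=p(\{s:a_s\ge t\})$ and $u'(t)=p(\{s:a'_s\ge t\})$. If $|u-u'|\le\eta\sqrt{1+u+u'}$ on $(0,\infty)$, then*

$$\operatorname{Kol}\Big(\sum a_s\xi_s,\sum a'_s\xi_s\Big)\le C\big(\tau+\eta\log(2+m)\big).$$

*Proof.* We may assume $\eta\le1/4$. Then $|u-u'|\le(1+u+u')/4$, which gives $1+u+u'\le4(1+\min\{u,u'\})$. For $\theta\in[0,1]$ let $u_\theta=(1-\theta)u+\theta u'$. It follows that $|u-u'|\le2\eta\sqrt{1+u_\theta}$.

Let $U_\theta$ be the compound Poisson variable with positive jumps whose jumps of size at least $t$ have intensity $u_\theta(t)$. By (A2), it suffices to bound $\operatorname{Kol}(U_0,U_1)$.

Fix $x$ and put $Z=x-U_\theta$. An extra jump of size $a$ destroys the event $U_\theta<x$ exactly when $0<Z\le a$. Apply the Poisson identity $\frac{d}{d\lambda}\mathbb Ef(N)=\mathbb E[f(N+1)-f(N)]$ to each of the finitely many jump sizes. This gives

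$$\Big|\frac{d}{d\theta}\Pr[U_\theta<x]\Big|=\big|\mathbb E[\mathbf 1_{Z>0}\,(u'-u)(Z)]\big|\le2\eta\,\mathbb E\big[\mathbf 1_{Z>0}\sqrt{1+u_\theta(Z)}\big].$$

For $v>0$, the event $\{Z>0,\ u_\theta(Z)\ge v\}$ is either empty or equal to $\{0<Z\le t\}$, where $t$ is the largest number with $u_\theta(t)\ge v$. Condition on the jumps smaller than $t$, and on an infinite i.i.d. sequence of sizes for the other jumps. Only the number of large jumps remains random, and it is Poisson with mean at least $v$. At most one of its values puts $Z$ in $(0,t]$. By (A3), the event has probability at most $C/\sqrt v$.

The last expectation is therefore at most

$$1+\int_0^m\frac{C\,dv}{\sqrt{v(1+v)}}\le C\log(2+m).$$

Integrating over $\theta$ finishes the proof. ∎

**Lemma 2.** *If $\sigma$ has tiering $B$ and $\sigma'$ is its surrogate on $B'$, then*

$$|\operatorname{err}(\sigma)-\operatorname{err}(\sigma')|\lesssim q\big(\tau+\mathbb E\min\{1,\rho(B,B')\}\big).$$

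*Proof.* Fix the object. Scores of different values involve disjoint sets of sources, so they are independent. When all other scores are fixed, the values of $T_d$ that give a correct prediction form a half-line, the whole line or the empty set. Replacing the scores one at a time shows that the two conditional errors differ by at most $\sum_d\operatorname{Kol}(T_d,T'_d)$.

Fix $d$. Each of $T_d,T'_d$ is a sum of three independent parts, coming from heavy sources, light sources of positive weight, and light sources of negative weight. The heavy parts coincide. We apply Lemma 1 to the other two parts. Let $t>0$.

For the positive part, $u(t)=\mu(\sigma\ge t)$ and $u'(t)=\mu(\sigma'\ge t)$. Take the prefix $Q=\{j:t_j\ge t\}$. For the negative part, $u(t)=\mu(\sigma\le-t)$ and $u'(t)=\mu(\sigma'\le-t)$. Take the suffix $Q=\{j:t_j\le-t\}$.

In both cases, the level set of $\sigma'$ in $L$ is $B'_Q$, and that of $\sigma$ differs from $B_Q$ only inside one tier. Hence $u'(t)=\mu(B'_Q)$ and $|u(t)-\mu(B_Q)|\le2\tau$. Decomposing $Q$ into windows and applying Cauchy–Schwarz gives

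$$|\mu(B_Q)-\mu(B'_Q)|\le\sqrt\ell\,\rho\,\sqrt{1+\mu(B_Q)+\mu(B'_Q)}.$$

So Lemma 1 applies with $\eta=2\tau+2\sqrt\ell\,\rho$. Since $\operatorname{Kol}\le1$, we get $\operatorname{Kol}(T_d,T'_d)\lesssim\tau+\min\{1,\rho\}$. Sum over $d$ and average over objects. ∎

**Lemma 3.** *Let $\kappa=2\ell\log(1+m)$. If $\mathbb E\rho(B,B')^2>16\kappa\tau$ for all distinct $B,B'\in\mathcal N$, then $|\mathcal N|\le2r^{4m/\tau}$.*

*Proof.* Let $R$ contain each light source independently with probability $p_s/\tau$. Put $\mu_R(E)=\tau\,|\{s\in E\cap R:X_s=d\}|$. Over the choice of $R$, this has mean $\mu(E)$ and variance at most $\tau\mu(E)$. By (1), the quantity

$$e(B,R)=\mathbb E_{X,d}\sum_{(I,J)}\frac{(\mu_R(B_I)-\mu(B_I))^2}{1+\mu(B_J)}$$

has mean at most $\kappa\tau$.

By Markov's inequality, for each $B$ the conditions $e(B,R)\le4\kappa\tau$ and $|R|\le4m/\tau$ hold together with probability at least $1/2$. So some fixed $R$ satisfies them for at least half of $\mathcal N$.

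Suppose two tierings in that half assign every member of $R$ the same tier number. Then $\mu_R(B_I)=\mu_R(B'_I)$ for all $I$, and so

$$\mathbb E\rho^2\le2e(B,R)+2e(B',R)\le16\kappa\tau.$$

This forces $B=B'$. There are at most $r^{|R|}$ assignments of tier numbers to $R$, which proves the bound. ∎

**Lemma 4.** *There is a choice $b\lesssim1$ such that, for all $\mu,B,B'$, the mean $\psi=\mathbb E[\Psi_{B,B'}\mid\mu]$ satisfies*

$$0\le\psi\lesssim\rho^2+\tau,\qquad\min\{1,\rho^2\}\lesssim\psi+\tau.$$

*Proof.* Condition on $\mu$. A light source with $X_s=d$ is consulted with probability $p_s$, so its token count is exactly Poisson with mean $p_s$. The three piles are therefore independent Poisson processes of intensity $\mu/3$.

Call a pile $N$ *regular* if $(\sqrt{N(E)}-\sqrt{\mu(E)/3})^2\le C\Lambda$ for $E=L$ and for all the sets $B_I,B_J,B'_I,B'_J$. By (A3) and a union bound, a pile is regular with probability at least $1-\tau$. On these sets, a regular pile satisfies

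$$1+N(E)\lesssim1+\mu(E)\lesssim1+N(E),\qquad(N(E)-\mu(E)/3)^2\lesssim N(E)+\mu(E).\tag{2}$$

Condition also on $N^0$. Then $W^1,W^2$ are i.i.d., so $\Psi$ has mean $\|z\|^2\in[0,b^2]$, where $z=\mathbb E\operatorname{clip}W^1$. Write $W^1=a+\zeta$ with $a=\mathbb EW^1$.

Suppose $N^0$ is regular. By (2), $\rho^2\lesssim\|a\|^2\lesssim\rho^2$. Each numerator in $W^1$ has variance at most $\mu(B_I)+\mu(B'_I)$, so (1) and (2) give $\mathbb E\|\zeta\|^2\lesssim1$. If $N^1$ is regular too, then with $\nu=N^1+\mu$ they give

$$\|\zeta\|^2\lesssim\sum_{(I,J)}\frac{\nu(B_I)+\nu(B'_I)}{1+\nu(B_J)+\nu(B'_J)}\lesssim1.$$

We can therefore fix $b=C\Lambda^C\ge4$ such that $\mathbb E\|\zeta\|^2\le b^2/16$ and $\Pr[\|\zeta\|>b/2]\le\tau$. There are two cases.

- If $\|a\|\le b/2$, then $\|z-a\|\le\mathbb E[\|\zeta\|\mathbf 1\{\|\zeta\|>b/2\}]\le b\sqrt\tau$.
- If $\|a\|>b/2$, then $\|z\|\le b\le2\|a\|$. Since clip is 1-Lipschitz, also $\|z\|\ge\|\operatorname{clip}a\|-\mathbb E\|\zeta\|\ge b/4\ge1$.

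In both cases, $\|z\|\le2\|a\|+b\sqrt\tau$ and $\min\{1,\|a\|\}\le\|z\|+b\sqrt\tau$. Square these inequalities and average over $N^0$. Irregular piles have probability at most $\tau\le1/4$ and contribute between $0$ and $b^2\tau$ to $\psi$. ∎

**The unlabeled step.** The tiering of $Fw$ is determined by the signs of $\binom{|S|}2$ linear forms in $w$. So $|\mathcal B|\le|S|^{2K}$ by (A1). Take

$$n\ge Cb^4\tau^{-2}\big(K\log|S|+\log(1/\delta)\big).$$

Since $|\Psi|\le b^2$, Hoeffding's inequality shows that, with probability at least $1-\delta/2$, all averages in Step 1 are within $\tau$ of their means. Assume that this holds.

By Lemma 4, $\mathbb E\Psi\le\beta_0(\mathbb E\rho^2+\tau)$ for some $\beta_0\lesssim1$. Set $\beta=1+\beta_0(16\kappa+1)$. Pairs that are not close then have $\mathbb E\rho^2>16\kappa\tau$, so Lemma 3 bounds $|\mathcal N|$. Close pairs have $\mathbb E\min\{1,\rho^2\}\lesssim\tau$, again by Lemma 4. By Lemma 2, each $Fw$ and its surrogate differ in error by $\lesssim q\sqrt\tau$.

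**The labeled step.** All surrogates lie in a union of $|\mathcal N|$ linear spaces of dimension at most $m/\tau+1$, and these spaces do not depend on $G$. By (A1), on any $N$ views they give at most

$$2r^{4m/\tau}(Nq^2+1)^{m/\tau+1}$$

prediction patterns. Their error events thus have VC dimension $O(m\Lambda/\tau)$. Applying (A1) again, with total probability at least $1-\delta$,

$$\sup_w\big|\widehat{\operatorname{err}}(w)-\operatorname{err}(Fw)\big|\lesssim q\sqrt\tau+\sqrt{\frac{m/\tau+\log(1/\delta)}g}.$$

Choosing $\tau=(\varepsilon/q)^2/(C\log(qm/\varepsilon))^C$ proves the theorem. ∎

### B.2 Proof of Theorem 2

Encode the values as $\pm1$ and $\bot$ as $0$. Form $K$ disjoint groups of $\lfloor|S|/K\rfloor$ sources, and let the columns of $F$ be their indicators. For $k\le K$, form $k$ disjoint *blocks* of $\lfloor K/k\rfloor$ groups each. All blocks have the same mass $\lambda\in[m/(4k),m/k]$. Sources outside the blocks give independent fair signs.

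We use two families of distributions, each indexed by a standard Gaussian $\theta\in\mathbb R^k$. The *advantage* of a rule is $a_\theta(h)=\mathbb E_\theta[Yh(V)]=1-2\operatorname{err}_\theta(h)$. In both families, negating $\theta$ has the same effect as negating $Y$. So the advantage is odd in $\theta$.

**Family 1: copying sources.** Let $Z\in\{\pm1\}^k$ be uniform, and let every source in block $j$ say $Z_j$. Let $\bar\theta$ be the projection of $\theta$ onto the ball of radius $\sqrt k$. For $\gamma\le1$, generate $Y$ from $Z$ with

$$\mathbb E[Y\mid Z]=\gamma\tanh\big(\langle\bar\theta,Z\rangle/\sqrt k\big).$$

The law of $V$ does not depend on $\theta$. Each block is seen with probability at most $v=\min\{1,m/k\}$.

*The learner.* Split $\langle\bar\theta,Z\rangle/\sqrt k=P+P'$ into the contributions of the seen and unseen blocks. Then $\mathbb EP^2\le v$. Since $P'$ is symmetric given $V$, we have $|\mathbb E[Y\mid V]|\le\gamma|P|$. Bounding KL by $\chi^2$, the data have divergence at most $g\gamma^2v$ from their law at $\theta=0$.

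For a unit vector $x$, split $\langle x,Z\rangle=P_x+P'_x$ in the same way. The derivative of $\mathbb E[Y\mid V]$ with respect to $\bar\theta$ in direction $x$ is

$$\frac{\gamma}{\sqrt k}\,\mathbb E\big[\tanh'(P+P')\,(P_x+P'_x)\mid V\big].$$

By symmetry, $\mathbb E[\tanh'(P')P'_x\mid V]=0$. Also $|\tanh'|\le1$ and $|\tanh''|\le1$. So the derivative is at most $\gamma(|P_x|+|P|)/\sqrt k$ in absolute value. Hence $a_\theta(h)$ is $2\gamma\sqrt{v/k}$-Lipschitz in $\theta$, and (A4) gives

$$\mathbb E\,a_\theta(\hat h)\le\gamma\sqrt v\,\sqrt{8g\gamma^2v/k}.\tag{3}$$

*The benchmark.* Give weight $\theta_j$ to the sources of block $j$. Let $N_j$ be the number of reports from that block, and put $N=\sum N_j$ and $Q=\sum N_j^2$. Empty views contribute zero advantage. Condition on $Z$ and on counts with $N>0$. The vote is the sign of the standard normal variable $U=\sum_jN_j\theta_jZ_j/\sqrt Q$. Moreover,

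$$\langle\theta,Z\rangle/\sqrt k=\varphi U+U',\qquad\varphi=N/\sqrt{kQ}\le1,$$

where $U'$ is centered normal, independent of $U$, and of variance at most 1.

Let $t=\|\bar\theta\|/\|\theta\|$. The reflection of $\theta$ that negates $U$ preserves $U'$ and $t$. So the conditional advantage, averaged over $\theta$, equals

$$\frac\gamma2\,\mathbb E\Big[\tanh\big(t(U'+\varphi|U|)\big)-\tanh\big(t(U'-\varphi|U|)\big)\Big].$$

The integrand is nonnegative. It is at least $c\varphi$ on the event that $1/2\le|U|\le1$, $|U'|\le1$ and $\|\theta\|^2\le10k$. This event has probability at least $0.2-0.1$. The mean advantage is therefore at least $c\gamma\,\mathbb E\varphi$, where we set $\varphi=0$ if $N=0$.

We have $\mathbb EN=k\lambda\ge1/4$, $\mathbb EN^2\le k\lambda(1+k\lambda)$ and $\mathbb EQ\le k\lambda(1+\lambda)$. Hölder's inequality gives $(\mathbb E\sqrt N)^2\ge(\mathbb EN)^3/\mathbb EN^2\ge k\lambda/5$. By Cauchy–Schwarz,

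$$\mathbb E\varphi\ge\frac{(\mathbb E\sqrt N)^2}{\sqrt k\ \mathbb E\sqrt Q}\ge\frac15\sqrt{\frac\lambda{1+\lambda}}\ge c\sqrt v.$$

The benchmark thus has mean advantage at least $c\gamma\sqrt v$. Choose $\gamma=\min\{1,c'\sqrt{k/(gv)}\}$, with $c'$ so small that (3) is at most half of this. The mean excess error is then at least $c\min\{\sqrt v,\sqrt{k/g}\}$. Taking $k=\min\{K,\lfloor\sqrt{mg}\rfloor\}$ gives the lower bound

$$c\min\big\{1,\sqrt{K/g},(m/g)^{1/4}\big\}.\tag{4}$$

**Family 2: independent sources.** Take $k=K$ and $\gamma\le1/2$. Let $Y$ be a fair sign. Let the variables $YX_s$ be independent of $Y$ and of each other, with means $y_s=\gamma\sin(\theta_j)/\sqrt m$ in block $j$ and $y_s=0$ elsewhere. Then $\sum_sp_sy_s^2\le\gamma^2$.

Relative to $\theta=0$, the pair $(Y,V)$ has density $\prod_s(1+y_sYV_s)$. The view alone has density $\sum_{|E|\text{ even}}\prod_{s\in E}y_sV_s$. A labeled object has KL divergence at most $\sum_sp_sy_s^2\le\gamma^2$. By orthogonality of the products, an unlabeled object has $\chi^2$-divergence at most $\cosh\gamma^2-1\le\gamma^4$.

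The derivatives of the labeled log-likelihood with respect to the $\theta_j$ are independent and centered. Their variances are

$$\frac{\lambda(\gamma^2/m)\cos^2\theta_j}{1-(\gamma^2/m)\sin^2\theta_j}\le\frac{\gamma^2}K.$$

So $a_\theta(h)$ is $\gamma/\sqrt K$-Lipschitz, and (A4) gives

$$\mathbb E\,a_\theta(\hat h)\le\gamma\sqrt{2(g\gamma^2+n\gamma^4)/K}.\tag{5}$$

The Bayes rule is the vote with weights $\operatorname{artanh}y_s$, which lies in the model class. Its advantage is $\mathbb E_0|\Phi|$, where $\mathbb E_0$ is the expectation at $\theta=0$ and

$$\Phi=\sum_{|E|\text{ odd}}\prod_{s\in E}y_sV_s.$$

Let $\Phi_1=\sum_sy_sV_s$. Then $\mathbb E_0\Phi^2\le\sinh\gamma^2\le2\gamma^2$ and $\mathbb E_0\Phi_1^4\le4\gamma^4$. By Hölder's inequality,

$$\sum_sp_sy_s^2=\mathbb E_0[\Phi\Phi_1]\le(\mathbb E_0|\Phi|)^{1/2}(8\gamma^6)^{1/4}.$$

The left side has mean at least $\gamma^2/10$ over $\theta$. By Jensen's inequality, the mean Bayes advantage is at least $\gamma/300$.

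Choose $\gamma=c'\min\{1,\sqrt{K/g},(K/n)^{1/4}\}$, with $c'$ so small that (5) is at most $\gamma/600$. The mean excess error is then at least $\gamma/1200$. The larger of this bound and (4) is at least $c\,\mathcal E(g,n)$. ∎

### B.3 Proof of Theorem 3

The channel from $X$ to $V$ is a tensor product of invertible matrices, so the law of $V$ determines the law of $X$. Regard $h(V)$ as a standard basis vector of $\mathbb R^D$. Put $\bar h(X)=\mathbb E[h(V)\mid X]$, and write $\|f\|^2=\mathbb E\|f(X)\|_2^2$. Since $\operatorname{err}(h)=1-\mathbb E[\bar h(X)_Y]$,

$$|\operatorname{err}(h)-\operatorname{err}(h')|\le\|\bar h-\bar h'\|.$$

Let $\tau=\varepsilon^2/100$. Choose a maximal set $\mathcal N\subseteq\mathcal H$ whose averages $\bar h$ are pairwise more than $5\sqrt\tau=\varepsilon/2$ apart. Estimate the error of each rule by the empirical error of a nearest member of $\mathcal N$. By Hoeffding's inequality, it suffices to show that $\log|\mathcal N|=O(\Delta\log(\Delta q/\varepsilon))$.

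Generate coverage in two stages. First put each $s$ in a set $R$ independently with probability $\pi_s=\min\{1,p_s/\tau\}$. Then consult each $s\in R$ with probability $p_s/\pi_s$. Let $\bar h_R(X)=\mathbb E[h(V)\mid X,R]$.

For a light source, $\operatorname{Var}\mathbb E[\xi_s\mid R]=p_s(\tau-p_s)\le\tau\operatorname{Var}\xi_s$. For a heavy source this variance is zero. Fix $X$ and expand $h(V)$ in the orthogonal products $\prod_{s\in E}(\xi_s-p_s)$. Conditioning on $R$ keeps these products orthogonal. It multiplies the squared norm of each nonconstant product by at most $\tau$. Therefore

$$\mathbb E_R\|\bar h_R-\bar h\|^2\le\tau.$$

As in Lemma 3, some $R$ with $|R|\le4m/\tau$ satisfies $\|\bar h_R-\bar h\|\le2\sqrt\tau$ for $M\ge|\mathcal N|/2$ members of $\mathcal N$. Any two of these members obey

$$\tau<\|\bar h_R-\bar h'_R\|^2\le2\Pr[h(V)\ne h'(V)\mid R].$$

Assume $M\ge2$, and draw $N=\lceil(4/\tau)\log M\rceil$ views conditionally on $R$. With positive probability they distinguish all $M$ rules. These views are supported in $R$, so (A1) gives $M\le(Nq^2)^\Delta$. This implies $\log M=O(\Delta\log(\Delta q/\tau))$. ∎

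### B.4 Proof of Theorem 4

Use the inner product $\langle x,y\rangle=\sum_sp_sx_sy_s$. Fix $\tau\le1$ and $n\ge|S|^2/\tau^2$. Let $M$ be the operator on $\mathbb R^L$ with kernel $M(s,u)=\Pr[X_s=X_u\ne\bot]$. It has trace at most $m$, and

$$\langle x,Mx\rangle=\mathbb E\sum_d\Big(\sum_{s\in L}p_sx_s\mathbf 1\{X_s=d\}\Big)^2.\tag{6}$$

For $s\ne u$, let $\hat M(s,u)$ be the frequency of $V_s=V_u\ne\bot$ in the unlabeled data, divided by $p_sp_u$. Set the diagonal to zero. The off-diagonal error has mean squared Hilbert–Schmidt norm at most $|S|^2/n\le\tau^2$, and the omitted diagonal has operator norm at most $\tau$. So $\eta=\|\hat M-M\|$ has mean at most $2\tau$.

Let $\Pi$ project onto the top $k=\min\{|L|,\lceil m/\tau\rceil\}$ eigenvectors of $\hat M$. By Weyl's inequality and the trace bound,

$$\langle x,Mx\rangle\le(\tau+2\eta)\|x\|^2\quad\text{whenever }\Pi x=0.\tag{7}$$

**Part (a).** A labeled object gives the unbiased estimate $a_s=\mathbf 1\{V_s=Y\}/p_s$ of $A_s$. Average these estimates over $G$, and apply $\Pi$ to the light coordinates.

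By (6), $\langle x,A\rangle^2\le\langle x,Mx\rangle$ for $x\in\mathbb R^L$. By (7), the squared bias is at most $\tau+2\eta$, which has mean at most $5\tau$.

For a unit vector $x\in\mathbb R^L$, conditioning on the object gives $\mathbb E\langle x,a\rangle^2\le1+\langle x,Mx\rangle$. Sum this over an orthonormal basis of the range of $\Pi$, and add at most 1 for each heavy source. The variance is then at most $(k+m+m/\tau)/g$. Take $\tau=\min\{1,\sqrt{m/g}\}$ and divide the total by $m$.

**Part (b).** Take $\tau=c\varepsilon^2/(\omega^4mq)\le1/m$. Define

$$\phi(V,Y,d,t)=\frac{e^{T_d(V)+t}}{e^{T_d(V)+t}+\sum_{d'\ne d}e^{T_{d'}(V)}}-\mathbf 1\{d=Y\},$$

with $\phi=0$ when $d=\bot$. Both $\phi$ and $\partial_t\phi$ are bounded by 1 in absolute value. Let $V^{-s}$ be the view with source $s$ erased, and put

$$\hat\Gamma_s(t)=\frac{\phi(V^{-s},Y,V_s,t)}{p_s},\qquad\Gamma_s(t)=\mathbb E\hat\Gamma_s(t)=\mathbb E\,\phi(V^{-s},Y,X_s,t).$$

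In our inner product, the gradient of $\mathcal L$ at $\sigma$ has coordinates $\Gamma_s(\sigma_s)$. We run projected stochastic gradient descent on $\mathcal C$, with one fresh labeled object per step. The gradient estimate has coordinates $(\Pi\hat\Gamma(\sigma_s))_s$ for light $s$ and $\hat\Gamma_s(\sigma_s)$ for heavy $s$. Each projection onto $\mathcal C$ is a convex quadratic program.

*Bias.* Replacing $V^{-s}$ by $V$ in the last expression for $\Gamma_s(t)$ changes it by at most $p_s$. On $L$, the total change has norm at most $\tau\sqrt m\le\sqrt\tau$. After this replacement, Cauchy–Schwarz and (6) bound the inner product with any $x\in\mathbb R^L$ by $\sqrt{q\langle x,Mx\rangle}$.

By (7), the residual $z(t)=(I-\Pi)\Gamma(t)$ therefore has norm at most $\alpha=\sqrt{q(\tau+2\eta)}+\sqrt\tau$. The same argument bounds its derivative $z'(t)$. Since

$$|z_s(\sigma_s)|\le|z_s(0)|+\int_{-\omega}^{\omega}|z'_s(t)|\,dt,$$

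the bias has norm at most $(1+2\omega)\alpha$ for every $\sigma\in\mathcal C$. Moreover, $\mathbb E\alpha\le C\sqrt{q\tau}$.

*Second moment.* Let $\Pi(s,u)$ be the kernel of $\Pi$. A light coordinate of the estimate is at most $\sum_u\xi_u|\Pi(s,u)|$ in absolute value. By Cauchy–Schwarz, its second moment is at most $(m+1)\sum_up_u\Pi(s,u)^2$. Summing with weights $p_s$ gives $(m+1)k$. The heavy coordinates add at most $m/\tau$, so the total is $O(m^2/\tau)$.

The loss is convex, and $\mathcal C$ has diameter at most $2\omega\sqrt m$. Apply the standard bound for the averaged iterate [2, Chapter 14], adding the diameter times the bias. This gives

$$\mathbb E\mathcal L(\hat\sigma)-\min_{\mathcal C}\mathcal L\le C\Big(\frac{\omega m^{3/2}}{\sqrt{\tau g}}+\omega^2\sqrt{mq\tau}\Big).$$

For the stated $g$ and $\tau$, the right side is at most $\varepsilon$. ∎
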